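# A Sharp Adversary Threshold for Exact Recovery of Binary Labels from Informative, Well-Connected Crowds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many *sophisticated* adversaries a crowd of noisy workers can withstand when all $m$ binary task labels must be recovered, up to a global sign. The adversaries collude, see every honest response, and may submit any number of answers. We treat two response models: same/different comparisons answered by better-than-random workers, and the one-coin labeling model with reliabilities on either side of $1/2$. On an arbitrary assignment, the answer is an explicit minimum-cut quantity $\kappa$. No rule succeeds reliably against $\kappa+O(\sqrt\kappa)$ adversaries. If honest reliabilities are bounded away from $1/2$ and $\kappa\ge C\log m$, a randomized polynomial-time algorithm succeeds against $(1-\delta)\kappa$ adversaries, for any fixed $\delta>0$. It is told neither the number of adversaries nor the individual reliabilities. The constant $C$ and the degree of the polynomial depend on $\delta$ and on the reliability bound. For error-free honest workers we attain the threshold exactly, with no condition on $\kappa$. Beyond the threshold, limiting the number of affected tasks is NP-hard in the comparison model, even on instances where exhaustive search labels almost every task correctly.

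**Keywords:** Crowdsourcing, Adversary, Exact recovery, Hedge connectivity

## 1. Introduction

On an open crowdsourcing platform, each account decides which questions to answer and how many. An attacker therefore pays mainly for identities, and a single identity can contribute more answers than many honest workers together. Jagabathula et al. (2017) captured this with their model of *sophisticated adversaries*: $k$ colluding workers who observe the honest responses and then answer whatever they like. For arbitrary assignments, they bounded the number of affected tasks from below by an indistinguishability argument and from above using optimal semi-matchings. That analysis assumes that honest workers never err. It leaves open a basic question: how many adversaries can a given *noisy* crowd withstand, and can an efficient algorithm withstand that many?

We answer this question when no task may be affected. If all honest workers label tasks directly and are better than random, a majority vote on each task suffices. The problem becomes global once answers carry only *relative* information. This happens in the one-coin model when reliabilities may lie on either side of $1/2$, since a worker's labels may then be systematically inverted. It also happens when workers report whether two tasks have the same label. Two natural approaches then fail.

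*One vote per answer.* Suppose two densely compared groups of tasks are joined by $r$ honest comparisons. One adversary can answer $r+1$ pairs across the gap as though one group were flipped. The labeling that fits the most answers is then wrong, however large $r$ is.

*One vote per worker.* We could instead compare two labelings by counting the workers whose answers favor each. Suppose $r$ honest workers label all $m$ tasks, with $r\ll m$. Suppose also that each task has a private honest worker who errs with probability $1/4$. The labeling that copies the private workers beats the truth by about $m/4$ votes. An adversary who sees the honest responses knows this labeling and can promote it.

### 1.1 Main contributions

**Algorithmic contributions.** Our algorithm first builds a list of candidate labelings from small random samples of workers. Its main new component is the *duel*, which compares two candidates. Each candidate may accuse workers who strongly oppose it, but it loses once it has accused more workers than the connectivity of those it has not accused. We prove that whenever a duel involving the truth ends in a vote, that vote can be trusted.

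**Theoretical contributions.** For each way of splitting the tasks into two groups, add up over the honest workers the total variation distance by which flipping one group changes the worker's response. The smallest such sum is the *tolerance* $\kappa$ of the crowd. Recovery below is up to a global sign.

1. *Lower bound.* On every assignment, $\kappa+u\sqrt\kappa$ adversaries make every rule fail with worst-case probability at least $(1-u^{-2})/2$; see Theorem 3.
2. *Matching algorithm.* Fix $\delta>0$ and a bound separating the reliabilities from $1/2$. If $\kappa\ge C\log m$, a single polynomial-time algorithm recovers all labels against $(1-\delta)\kappa$ adversaries; see Theorem 4. It needs no expansion, regularity or degree bound, and it does not know $k$ or $\kappa$.
3. *Error-free honest workers.* Here recovery is possible exactly when $k<\kappa$, and $O(m^2\log m)$ passes over the data suffice; see Theorem 9.
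4. *Beyond the threshold.* With comparisons, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time rule keeps the number of affected tasks near the best possible; see Theorem 10.

### 1.2 Related Work

Our results draw on three lines of research.

**Adversarial workers.** Ghosh et al. (2011) and Karger et al. (2013) tolerate a small fraction of malicious workers on dense or random assignments. Steinhardt et al. (2016) combine random assignment with some trusted ratings. Kleindessner and Awasthi (2018) estimate reliabilities in the presence of arbitrary adversaries on dense assignments. Ma and Olshevsky (2020) allow sparse assignments, but need accurate pairwise correlations and a graph robustness condition that is stronger than connectivity. The closest work is that of Jagabathula et al. (2017). We adopt their adversary, and our lower bound is a noisy version of their copy-and-flip attack. We know of no earlier sharp threshold for this adversary in our two models.

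**Recovery from pairwise measurements.** Without adversaries, Abbe et al. (2014) and Bello and Honorio (2019) prove exact recovery by semidefinite programming under expansion conditions. Chen et al. (2016) show that the minimum cut governs maximum likelihood decoding. Agarwal et al. (2020) study corrupted comparisons in ranking and obtain a cut condition that counts corrupted edges. That count is unbounded in our setting.

We need an adversary-free decoder as a subroutine. We assemble it from the spectral certificate used by Guruswami et al. (2023) and the spanning-tree reweighting of Asadpour et al. (2010), and we do not count it among our contributions.

**Hedge connectivity and robust testing.** A group of edges that fail together is called a *hedge*, and the questions answered by one worker form such a group. Ghaffari et al. (2017) give an approximation scheme for hedge connectivity, which we use. They and Chandrasekaran et al. (2025) show that sampling hedges preserves connectivity; Lemma 12 is a variant. Sampling until no outlier is present is the idea of Fischler and Bolles (1981). Selection by pairwise tests is classical (Devroye and Lugosi, 2001). The difficulty here is that the candidates may be chosen by someone who has seen the data used in those tests.

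## 2. Setup

There is a set $\mathcal T$ of $m\ge2$ tasks with true labels $y\in\{-1,+1\}^m$. The workers are $W=H\cup A$, where $H$ is honest and $A$ is adversarial. Logarithms are natural.

**Worker model.** Honest worker $i$ has reliability $\mu_i$ and *skill* $\theta_i=2\mu_i-1$. Each of her answers is multiplied by its own noise variable $\xi\in\{-1,+1\}$ with mean $\theta_i$. All noise variables are independent. Her questions are arbitrary, but are fixed before the noise is drawn. Fix $\varepsilon\in(0,1]$.

- *Comparison model.* Worker $i$ has a list of pairs of distinct tasks and answers $y_sy_t\xi$ on the pair $\{s,t\}$. We assume $\theta_i\ge\varepsilon$.
- *Labeling model.* Worker $i$ has a set $\mathcal T_i$ of tasks and answers $y_t\xi$ on each $t\in\mathcal T_i$. We assume $|\theta_i|\ge\varepsilon$, and the signs of the skills are arbitrary.

*Direct labeling* by better-than-random workers is a special case of the comparison model, in which every pair contains a reference task known to have label $+1$.

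**Definition 1 (Sophisticated adversaries)** *The adversaries know $y$, the skills, all honest responses and the algorithm, but not its random bits. They submit at most $k$ further responses in the format of the model, with questions and answers of their choice. The algorithm receives only the multiset of all responses.*

**Problem 1** *Given the responses, output $y$ or $-y$.*

From now on we identify a labeling with its negation. A *cut* is a nonempty proper subset $U\subset\mathcal T$, identified with its complement. Every wrong labeling has the form $y^U$, obtained by flipping $y$ on a cut $U$.

The *fit* $f_i(z)$ is the number of answers of worker $i$ that agree with the labeling $z$. In the labeling model we take the larger of the counts for $z$ and $-z$. The *margin* of worker $i$ is
$$M_i(U)=f_i(y)-f_i(y^U).$$

In the comparison model, the *size* $c_i(U)$ is the number of her pairs with exactly one end in $U$. In the labeling model it is $\min(|\mathcal T_i\cap U|,|\mathcal T_i\setminus U|)$. In both, $|M_i(U)|\le c_i(U)$. She *crosses* $U$ if $c_i(U)\ge1$. For a set $B$ of workers, put $c_B(U)=\sum_{i\in B}c_i(U)$.

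Let $a(\theta,c)=\mathbb E\,\mathrm{sgn}(\xi_1+\dots+\xi_c)$ for independent signs of mean $|\theta|$, where $\mathrm{sgn}(0)=0$. The *advantage* of honest worker $i$ is
$$a_i(U)=\begin{cases}a(\theta_i,c_i(U))&\text{in the comparison model,}\\ a(\theta_i,|\mathcal T_i\cap U|)\,a(\theta_i,|\mathcal T_i\setminus U|)&\text{in the labeling model.}\end{cases}$$

**Definition 2 (Connectivity and tolerance)** *For $B\subseteq W$, the connectivity $\lambda(B)$ is the smallest number of workers of $B$ that cross a cut. We write $\lambda=\lambda(H)$. The tolerance is*
$$\kappa=\min_U\sum_{i\in H}a_i(U).$$

Lemma 11 gives $\varepsilon^2\lambda\le\kappa\le\lambda$. Three special cases are instructive:

- For error-free workers, $\kappa=\lambda$.
- If each worker answers one comparison, $\kappa$ is the minimum cut with the skills as edge weights.
- For direct labeling without repeated answers, $\kappa$ is the smallest total skill assigned to a task.

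## 3. Algorithms

### 3.1 Generating candidates

A sample of $O(\log m)$ workers per cut is large enough to decode. When $k\le\lambda$, it is also small enough to miss every adversary with inverse-polynomial probability, however many answers they submit. Algorithm 1 decodes one sample.

Set $h=\lceil2048\,\varepsilon^{-4}\log m\rceil$ and $q=24h$. In a connected graph with positive edge weights $w$, the *load* of an edge $e$ is $w_e$ times the effective resistance between its ends.

> **Algorithm 1** DECODE
>
> 1: **Input:** the responses of a set of workers.
>
> 2: In the labeling model, pair up each worker's tasks uniformly at random, leaving one out if their number is odd. Replace each pair by the product of her two answers.
>
> 3: Let $G=(\mathcal T,E)$ be the multigraph of comparisons, with answers $x_e$. Set all weights to $1$.
>
> 4: While some edge has load above $2/h$, halve the weight of a uniformly random such edge. Give up if $G$ is disconnected or if more than $4hm\log|E|$ halvings are needed.
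>
> 5: Maximize $\sum_{e=\{s,t\}}w_ex_eX_{st}$ over $X\succeq0$ with unit diagonal, to additive accuracy $\varepsilon^2\min_ew_e/(4m^2)$.
>
> 6: **Output:** the signs of the first row of $X$.

### 3.2 Comparing candidates

Fix $\delta\in(0,1)$ and put $\eta=\delta/6$. The quantity $\lambda(B)$ is a hedge connectivity. For fixed $\eta$, Ghaffari et al. (2017) give a randomized polynomial-time algorithm that, with high probability, returns a value satisfying
$$\lambda(B)\le\hat\lambda(B)\le(1+\eta)\lambda(B).\tag{1}$$
Repetition makes its error probability exponentially small. Algorithm 2 also uses an integer constant $D=D(\varepsilon,\delta)$, which is fixed in Lemma 7.

> **Algorithm 2** DUEL
>
> 1: **Input:** all responses and two candidates $z,z'$.
>
> 2: Set $\Lambda=\hat\lambda(W)$ and $S_z=S_{z'}=\emptyset$. A worker in neither set is *active*. The *lead* of $z$ is the sum of $f_i(z)-f_i(z')$ over the active workers.
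>
> 3: Candidate $z$ *can object* if its lead is at most $2D\Lambda$ and some active worker has $f_i(z')-f_i(z)\ge D$. The same definitions apply with $z$ and $z'$ exchanged.
>
> 4: While some candidate, say $z$, can object, add to $S_z$ an active worker maximizing $f_i(z')-f_i(z)$. If now $|S_z|>\hat\lambda(W\setminus S_z)$, stop and declare the other candidate the winner.
>
> 5: If a candidate has lead above $2D\Lambda$, it wins.
>
> 6: Otherwise every worker in $W$, active or not, votes for the candidate of larger fit, and abstains if the fits are equal. A candidate with strictly more votes wins.

> **Algorithm 3** SAMPLE AND DUEL
>
> 1: For each rate $p\in\{1/2,1/4,\dots\}$ with $p\ge1/|W|$, repeat $\lceil8e^{32q}\log m\rceil$ times: keep each worker independently with probability $p$, run DECODE, and record any output.
>
> 2: Run DUEL once on each pair of distinct recorded labelings.
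>
> 3: **Output:** a labeling that wins all its duels, if there is one.

Each rate uses $m^{O(\varepsilon^{-4})}$ trials, and each duel takes at most $|W|$ steps. The running time is therefore polynomial in the input size for fixed $\varepsilon$ and $\delta$. The degree is large, and we make no claim of practicality.

### 3.3 Connection to the penalty algorithms

The hard-penalty algorithm of Jagabathula et al. (2017) balances load across workers in order to limit the influence of prolific ones. Algorithm 1 balances load across single answers, and does so only to control honest noise. Prolific adversaries are handled by the duel. There, blame is relative to a candidate labeling, and the connectivity of the crowd limits how much blame a candidate may assign.

## 4. Theoretical Results

Statements apply to both models unless we say otherwise. All proofs are in Appendix A.

### 4.1 Lower bound on the number of adversaries that defeat every rule

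**Theorem 3 (Lower bound)** *Fix any assignment and skills, and let $k\ge\kappa+u\sqrt\kappa$ with $u>1$. There is an adversary strategy against which every rule fails with probability at least $(1-u^{-2})/2$, for some true labeling and, in the labeling model, some choice of the signs of the skills. This holds even if the rule knows the honest assignment and the values $|\theta_i|$. If all $|\theta_i|=1$, then $k\ge\lambda$ forces failure probability at least $1/2$.*

The adversaries couple the honest responses under $y$ with those under $y^U$. For each worker whose two responses differ, they submit the one that did not occur.

### 4.2 Accuracy of the algorithm with noisy honest workers

**Theorem 4 (Recovery up to the threshold)** *For all $\varepsilon\in(0,1]$ and $\delta\in(0,1)$ there is a constant $C$ with the following property. For every assignment and all skills as in Section 2, if*
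$$\kappa\ge C\log m\qquad\text{and}\qquad k\le(1-\delta)\kappa,$$
*then against every adversary strategy, Algorithm 3 outputs $\pm y$ with probability at least $1-1/m$.*

Thus, for fixed $\varepsilon$ and $\kappa/\log m\to\infty$, the statistical and the polynomial-time thresholds both equal $\kappa$ to first order.

The logarithmic condition cannot be dropped. If each task has $o(\log m)$ direct labels of a fixed skill below $1$, then with high probability some task receives only wrong answers, and recovery fails even for $k=0$.

The theorem also bears on the identification of workers. Once $\pm y$ is known, every response can be graded as if all tasks were gold-standard tasks, up to the global sign.

The proof has four steps. Lemmas 5–8 assume the hypotheses of Theorem 4 with $C$ large enough.

**Lemma 5 (The list contains the truth)** *With probability at least $1-2m^{-4}$, step 1 of Algorithm 3 records $y$.*

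The other candidates may depend arbitrarily on the honest noise, so we must control all cuts at once. Ordinary cut counting is not enough, because exponentially many cuts can be crossed by only $\lambda$ workers. We therefore measure a cut after setting some workers aside. Call $S\subseteq H$ *admissible* if $|S|\le3\lambda$ and $\lambda(H\setminus S)\ge\eta\lambda$. Define the *trimmed size*
$$b(U)=\min_{S\text{ admissible}}c_{H\setminus S}(U).$$
This is an integer, is at least $\eta\lambda$, and depends only on the honest assignment.

**Lemma 6 (Few cuts have small trimmed size)** *There is $C_1=C_1(\delta)$ such that, for every $b\ge\eta\lambda$, at most $m^{C_1b/\lambda}$ cuts have $b(U)\le b$.*

**Lemma 7 (Honest margins on all cuts)** *There are $\gamma=\gamma(\varepsilon)\in(0,1]$ and an integer $D=D(\varepsilon,\delta)\ge1$ such that, with probability at least $1-2m^{-4}$, every cut $U$ satisfies the following.*

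1. *For every admissible $S$, $\ \sum_{i\in H\setminus S}M_i(U)\ge\gamma b(U)/2-D\lambda$.*
2. *If $d\ge D$ and $b(U)\le12d\lambda/\gamma$, then fewer than $\eta\lambda$ honest workers have $M_i(U)\le-d$.*
3. *If $b(U)\le12D\lambda/\gamma$, then $\sum_{i\in H}\mathrm{sgn}\,M_i(U)>(1-\delta)\kappa$.*

**Lemma 8 (The truth wins)** *If the conclusions of Lemma 7 hold and all estimates satisfy (1), then $y$ wins its duel against every other labeling.*

Part 2 of Lemma 7 ensures that the truth accuses few honest workers, so it is never disqualified. Its opponent cannot destroy the connectivity of the active honest workers without being disqualified. Part 1 then shows that a vote takes place only on a cut of small trimmed size, where part 3 applies.

### 4.3 Error-free honest workers

**Theorem 9 (Exact threshold)** *Suppose all $|\theta_i|=1$. There is a randomized algorithm that is told neither $k$ nor $\lambda$ and makes $O(m^2\log m)$ near-linear-time passes over the responses. Whenever $k<\lambda$, it outputs $\pm y$ with probability at least $1-1/m$.*

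By Theorem 3, no rule withstands $\lambda$ adversaries. The algorithm reaches this threshold although, in the comparison model, $\lambda$ cannot be computed exactly in polynomial time under the Exponential Time Hypothesis (Jaffke et al., 2023).

### 4.4 Affected tasks beyond the threshold

Consider error-free comparisons with a reference task. Let $F(j)$ be the largest number of tasks that can be disconnected from the reference by deleting at most $j$ honest workers.

A labeling that contradicts the fewest workers contradicts at most $k$ of them, so it errs on at most $F(k)$ tasks. For direct labeling, $F(k)/2$ is the lower bound of Jagabathula et al. (2017). In that case $F(k)$ is easy to achieve efficiently: repeatedly delete two workers who disagree, which removes at most $k$ honest workers. Comparisons behave differently.

**Theorem 10 (Hardness of limiting the damage)** *Fix an integer $K\ge1$ and $\nu\in(0,1)$, and assume $\mathrm{NP}\ne\mathrm{RP}$. Then no randomized polynomial-time rule, even one that is given $k$, errs on fewer than $m/3$ tasks with probability at least $2/3$ on all error-free comparison instances with at most $k$ adversaries and $F(Kk)\le m^\nu$.*

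## 5. Conclusions

For reliabilities bounded away from $1/2$ and tolerance $\kappa\gg\log m$, a single minimum-cut quantity determines how many sophisticated adversaries a crowd can withstand. A polynomial-time algorithm attains any fixed fraction below this limit without knowing it.

Three questions remain. Can the degree of the polynomial be made independent of $\varepsilon$? What is the exact trade-off between noise and adversaries when $\kappa$ is of order $\log m$? Does the threshold extend to multi-class labels with unknown confusion matrices?

## References

E. Abbe, A. S. Bandeira, A. Bracher, and A. Singer. Decoding binary node labels from censored edge measurements: Phase transition and efficient recovery. *IEEE Transactions on Network Science and Engineering*, 1(1), 2014.

A. Agarwal, S. Agarwal, S. Khanna, and P. Patil. Rank aggregation from pairwise comparisons in the presence of adversarial corruptions. In *ICML*, 2020.

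A. Asadpour, M. X. Goemans, A. Mądry, S. Oveis Gharan, and A. Saberi. An $O(\log n/\log\log n)$-approximation algorithm for the asymmetric traveling salesman problem. In *SODA*, 2010.

M. Bellare, S. Goldwasser, C. Lund, and A. Russell. Efficient probabilistically checkable proofs and applications to approximation. In *STOC*, 1993.

K. Bello and J. Honorio. Exact inference in structured prediction. In *NeurIPS*, 2019.

K. Chandrasekaran, C. Chekuri, W. Wang, and W. Zhu. Hedgegraph polymatroids. arXiv:2510.25043, 2025.

Y. Chen, C. Suh, and A. J. Goldsmith. Information recovery from pairwise measurements. *IEEE Transactions on Information Theory*, 62(10), 2016.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

S. Even, A. L. Selman, and Y. Yacobi. The complexity of promise problems with applications to public-key cryptography. *Information and Control*, 61(2), 1984.

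M. A. Fischler and R. C. Bolles. Random sample consensus. *Communications of the ACM*, 24(6), 1981.

M. Ghaffari, D. R. Karger, and D. Panigrahi. Random contractions and sampling for hypergraph and hedge connectivity. In *SODA*, 2017.

A. Ghosh, S. Kale, and P. McAfee. Who moderates the moderators? In *EC*, 2011.

V. Guruswami, J.-T. Hsieh, P. K. Kothari, and P. Manohar. Efficient algorithms for semirandom planted CSPs at the refutation threshold. In *FOCS*, 2023.

L. Jaffke, P. T. Lima, T. Masařík, M. Pilipczuk, and U. S. Souza. A tight quasi-polynomial bound for global label min-cut. In *SODA*, 2023.

S. Jagabathula, L. Subramanian, and A. Venkataraman. Identifying unreliable and adversarial workers in crowdsourced labeling tasks. *Journal of Machine Learning Research*, 18, 2017.

D. R. Karger and C. Stein. A new approach to the minimum cut problem. *Journal of the ACM*, 43(4), 1996.

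D. R. Karger, S. Oh, and D. Shah. Efficient crowdsourcing for multi-class labeling. In *SIGMETRICS*, 2013.

M. Kleindessner and P. Awasthi. Crowdsourcing with arbitrary adversaries. In *ICML*, 2018.

Q. Ma and A. Olshevsky. Adversarial crowdsourcing through robust rank-one matrix completion. In *NeurIPS*, 2020.

C. St. J. A. Nash-Williams. Edge-disjoint spanning trees of finite graphs. *Journal of the London Mathematical Society*, 36, 1961.

J. Steinhardt, G. Valiant, and M. Charikar. Avoiding imposters and delinquents: Adversarial crowdsourcing and peer prediction. In *NIPS*, 2016.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4), 2012.

P. Zhang, J.-Y. Cai, L. Tang, and W. Zhao. Approximation and hardness results for label cut and related problems. *Journal of Combinatorial Optimization*, 21, 2011.

## Appendix A. Proofs of the theorems

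### A.1 Preliminaries

Besides (1), we use the following published results.

- **(F1)** (Karger and Stein, 1996) In a connected weighted graph on $m$ vertices, for every integer $\alpha\ge1$, at most $m^{2\alpha}$ cuts have weight at most $\alpha$ times the minimum.
- **(F2)** (Nash-Williams, 1961) A $2h$-edge-connected multigraph has $h$ edge-disjoint spanning trees.
- **(F3)** (Tropp, 2012, Theorem 1.3) Let $Y_e$ be independent centered symmetric matrices of dimension at most $m$, with $Y_e^2\preceq B_e^2$ for fixed symmetric $B_e$. The largest eigenvalue of $\sum_eY_e$ is at least $u$ with probability at most $m\exp\big(-u^2/(8\|\sum_eB_e^2\|)\big)$.
- **(F4)** (Bellare et al., 1993) For every constant $K$, a polynomial-time reduction maps a formula to a hitting set instance and a positive integer $j$. The optimum is at most $j$ if the formula is satisfiable, and exceeds $Kj$ otherwise.

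We associate a weighted graph with each worker. In the comparison model it consists of her pairs, with unit weights. In the labeling model it is the clique on $\mathcal T_i$ with weights $1/(|\mathcal T_i|-1)$. A cut that splits $\mathcal T_i$ into parts of sizes $1\le c\le c'$ then has weight $cc'/(c+c'-1)\in[1,c]$. So in both models, a worker crossing $U$ contributes weight between $1$ and $c_i(U)$, and other workers contribute nothing. By (F1), for every integer $\alpha\ge1$,
$$\lambda(R)\ge r\ge1\quad\Longrightarrow\quad\#\{U:c_R(U)\le\alpha r\}\le m^{2\alpha}.\tag{2}$$

**Lemma 11 (One honest worker)** *Let $i\in H$ and let $U$ be a cut.*

*(a) We have $\mathbb E\,\mathrm{sgn}\,M_i(U)=a_i(U)$. This equals the total variation distance between her responses under $y$ and under $y^U$, where in the labeling model the sign of her skill is drawn uniformly. If she crosses $U$, then $a_i(U)\ge\varepsilon^2$.*

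*(b) There are $\beta,\gamma\in(0,1]$, depending only on $\varepsilon$, such that $\mathbb Ee^{-\beta M_i(U)}\le e^{-\beta\gamma c_i(U)}$.*

**Proof** Write $M=M_i(U)$ and $c=c_i(U)$.

(a) In the comparison model, $M$ is a sum $P$ of $c$ noise variables. In the labeling model, let $P$ and $Q$ be the sums of her noise variables on the smaller and the larger part of $\mathcal T_i$. Then
$$M=\tfrac12\big(|P+Q|-|P-Q|\big)=\mathrm{sgn}(PQ)\min(|P|,|Q|).$$
The law of this variable does not depend on the sign of $\theta_i$. In both models, $\mathbb E\,\mathrm{sgn}\,M=a_i(U)$ follows.

Consider a response with $l$ answers and fit $f$ to the true labeling. In the comparison model its probability is $\mu_i^f(1-\mu_i)^{l-f}$. In the labeling model with a uniform sign, $f\ge l/2$ and its probability is
$$\tfrac12\big[\mu_i^f(1-\mu_i)^{l-f}+\mu_i^{l-f}(1-\mu_i)^f\big].$$
Both expressions are nondecreasing in $f$. So the event $\{M>0\}$ attains the total variation distance. By symmetry, the law of $M$ under $y^U$ is the law of $-M$ under $y$. The distance is therefore $\Pr(M>0)-\Pr(M<0)=a_i(U)$. The same two observations give
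$$\Pr(M=v)\ge\Pr(M=-v)\quad\text{for all }v>0.\tag{3}$$

In particular, $a(\theta,c)$ is a total variation distance between $c$-fold product measures. It is thus nondecreasing in $c$, and $a(\theta,c)\ge|\theta|$ for $c\ge1$. This proves the last claim.

(b) We may assume $\theta_i\ge\varepsilon$ and $c\ge1$. Put $\beta_0=\varepsilon^2/16$. By Hoeffding's inequality, each of $P$ and $Q$ is below $\varepsilon c/2$ with probability at most $e^{-2\beta_0c}$. Since $M\ge-c$,
$$\mathbb Ee^{-\beta_0M}\le e^{-\beta_0\varepsilon c/2}+2e^{-\beta_0c}\le3e^{-\beta_0\varepsilon c/2}.$$
For $c\ge c_0:=4\log3/(\beta_0\varepsilon)$, this is at most $e^{-\beta_0\varepsilon c/4}$. Jensen's inequality then gives $\mathbb Ee^{-\beta M}\le e^{-\beta\varepsilon c/4}$ for all $0<\beta\le\beta_0$.

For $c<c_0$, note that $M$ is an integer, so (3) gives $\mathbb EM\ge a_i(U)\ge\varepsilon^2$. By Hoeffding's lemma, for $\beta\le\varepsilon^2/c_0^2$,
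$$\mathbb Ee^{-\beta M}\le e^{-\beta\varepsilon^2+\beta^2c_0^2/2}\le e^{-\beta\varepsilon^2/2}.$$
Take $\beta=\min(\beta_0,\varepsilon^2/c_0^2)$ and $\gamma=\min(\varepsilon/4,\varepsilon^2/(2c_0))$. ∎

**Lemma 12 (Sampling workers)** *Let $\lambda(B)\ge\ell>0$, and let $B_p$ contain each worker of $B$ independently with probability $p<1$. Then, for every integer $r\ge1$,*
$$\Pr(\lambda(B_p)=0)\le m(1-p)^{\ell/2},\qquad\Pr(\lambda(B_p)<r)\le2^rm\,e^{-p\ell/4}.$$

**Proof** Give the workers independent exponential arrival times of rate $1$. Let $N(\tau)$ be the number of components of the union of the graphs of those who have arrived by time $\tau$.

If $N\ge2$, each component is crossed by at least $\ell$ workers, none of whom has arrived. A worker who crosses $j$ components reduces $N$ by at least $j/2$ when she arrives. Hence $N$ decreases at expected rate at least $\ell N/2$, and
$$\mathbb E[N(\tau)-1]\le(m-1)e^{-\ell\tau/2}.$$
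Setting $e^{-\tau}=1-p$ proves the first bound.

If $\lambda(B_p)<r$, then deleting each sampled worker with probability $1/2$ leaves some cut uncrossed with probability at least $2^{-r}$. Therefore
$$2^{-r}\Pr(\lambda(B_p)<r)\le\Pr(\lambda(B_{p/2})=0)\le me^{-p\ell/4}.\qquad∎$$

### A.2 Proof of Theorem 3

Fix any $y$ and a cut $U$ attaining $\kappa$. In the labeling model, draw the signs of the skills independently and uniformly. By Lemma 11(a), we can couple the response $X_i$ under $y$ with the response $X_i'$ under $y^U$ so that $\Pr(X_i\ne X_i')=a_i(U)$. Do so independently for all $i$, and let $J=\{i:X_i\ne X_i'\}$.

The size of $J$ has mean $\kappa$ and variance at most $\kappa$. By Chebyshev's inequality, $\Pr(|J|>k)\le u^{-2}$.

When the truth is $y$, the adversaries observe $X$ and draw $X'$ from its conditional law. If $|J|\le k$, they submit $X_i'$ for each $i\in J$; otherwise they submit nothing. When the truth is $y^U$, they act symmetrically.

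On the event $|J|\le k$, the two multisets of responses coincide, so the rule cannot be right in both cases. Its two failure probabilities therefore sum to at least $1-u^{-2}$. Averaging yields a truth, and a fixed choice of signs, with the claimed failure probability. If all $|\theta_i|=1$, then $|J|=\lambda$ surely, which gives the last statement. ∎

### A.3 Proof of Lemma 5

**Lemma 13 (Decoding an honest sample)** *For a fixed set $R\subseteq H$ with $\lambda(R)\ge q$, DECODE returns $\pm y$ with probability at least $1-m^{-6}$.*

**Proof** *Connectivity.* We first show that $G$ is $2h$-edge-connected except with probability $m^{-7}$. In the comparison model this always holds.

In the labeling model, fix a cut $U$ and a worker $i$. View her pairing as a uniform perfect matching, adding a dummy task if needed. Expose, one at a time, the partners of the unmatched tasks in the smaller part of $\mathcal T_i$. The larger part always retains at least as many unmatched tasks as the smaller part. So each step produces a crossing pair with conditional probability at least $1/2$, and there are at least $c_i(U)/2$ steps. The number $N_U$ of edges of $G$ crossing $U$ thus satisfies
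$$\mathbb Ee^{-N_U}\le\Big(\frac{1+e^{-1}}2\Big)^{c_R(U)/2}\le e^{-c_R(U)/6}.$$
Hence $\Pr(N_U<c_R(U)/12)\le e^{-c_R(U)/12}$.

Group the cuts by $\alpha=\lfloor c_R(U)/q\rfloor\ge1$. By (2) and $q\ge144\log m$, these probabilities sum to at most
$$\sum_{\alpha\ge1}m^{2(\alpha+1)}e^{-\alpha q/12}\le\sum_{\alpha\ge1}m^{-8\alpha}\le m^{-7}.$$
Outside this event, every cut has at least $q/12=2h$ edges.

*Reweighting.* By (F2), $G$ has edge-disjoint spanning trees $T_1,\dots,T_h$. Let $Z(w)=\sum_T\prod_{e\in T}w_e$, summed over all spanning trees, and put
$$\Phi(w)=\log Z(w)-\frac1h\sum_{j=1}^h\sum_{e\in T_j}\log w_e.$$
Then $\Phi\ge0$ always, and $\Phi\le m\log|E|$ initially. By Kirchhoff's theorem, the load $\ell_e$ is the fraction of $Z$ contributed by trees containing $e$. Halving $w_e$ therefore multiplies $Z$ by $1-\ell_e/2$. If $\ell_e>2/h$, then $\Phi$ drops by at least $(1-\log2)/h>0.3/h$. So step 4 finishes within its limit, and the weights have polynomially many bits.

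*The semidefinite program.* The graph and the weights are independent of the noise, so we condition on them. Then $x_e=y_sy_t\xi_e$, with independent signs $\xi_e$ of mean at least $\varepsilon^2$.

Let $L$ be the weighted Laplacian and $\chi_e$ the signed incidence vector of $e$. On the space orthogonal to the constants, the matrices $A_e=w_eL^{-1/2}\chi_e\chi_e^\top L^{-1/2}$ sum to the identity and have norm $\ell_e\le2/h$. Apply (F3) with $Y_e=(\mathbb E\xi_e-\xi_e)A_e$, $B_e=2A_e$ and $u=\varepsilon^2/2$. Here $\|\sum_eB_e^2\|\le8/h$. Except with probability $me^{-\varepsilon^4h/256}\le m^{-7}$, we get $\sum_e\xi_eA_e\succeq(\varepsilon^2/2)I$. Applied coordinatewise, this says that all families of vectors $(v_t)$ satisfy
$$\sum_{e=\{s,t\}}w_e\xi_e\|v_s-v_t\|^2\ge\frac{\varepsilon^2}2\sum_{e=\{s,t\}}w_e\|v_s-v_t\|^2.\tag{4}$$

For the computed $X$, write $y_sy_tX_{st}=\langle v_s,v_t\rangle$ with unit vectors $v_t$. The objective at $yy^\top$ exceeds the objective at $X$ by half the left side of (4). The accuracy in step 5 then forces $\|v_s-v_t\|\le1/m$ on every edge. Since $G$ is connected, all the vectors are within distance $1$ of each other and have positive inner products. Hence $\mathrm{sgn}\,X_{1t}=y_1y_t$ for all $t$. ∎

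We now prove Lemma 5. For $C$ large we have $\lambda\ge32q$. So Algorithm 3 uses the power of two $p$ with $8q/\lambda\le p<16q/\lambda$, and this rate depends only on the honest assignment.

By Lemma 12, $\Pr(\lambda(H_p)<q)\le2^qme^{-2q}\le m^{-6}$. Let $\pi$ be the conditional probability, given all honest responses, that DECODE returns $\pm y$ on $H_p$. Lemma 13 gives $\mathbb E[1-\pi]\le2m^{-6}$. Thus $\pi\ge1/2$ except with probability $4m^{-6}\le m^{-4}$.

Condition on honest responses with $\pi\ge1/2$ and on any adversarial responses. A trial at rate $p$ avoids $A$ with probability at least $e^{-2pk}\ge e^{-32q}$, independently of its honest part. It therefore records $y$ with probability at least $e^{-32q}/2$. The trials are conditionally independent, so all of them fail with probability at most $m^{-4}$. ∎

### A.4 Proof of Lemma 6

Put $r=\lceil\log m\rceil$ and $p=20r/(\eta\lambda)$. For $C$ large, $p\le1/2$. Draw $R=H_p$, and for each cut define the event
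$$\mathcal E_U=\{\lambda(R)\ge r\ \text{ and }\ c_R(U)\le2pb\}.$$

Suppose $b(U)\le b$, and choose an admissible $S$ with $c_{H\setminus S}(U)\le b$. The sample avoids $S$ with probability at least $e^{-6p\lambda}=e^{-120r/\eta}$. Given this, it is a rate-$p$ sample of $H\setminus S$. Lemma 12 then shows that $\lambda(R)<r$ has probability at most $2^rme^{-5r}\le1/4$. Markov's inequality shows that $c_R(U)>2pb$ has probability at most $1/2$. Hence
$$\Pr(\mathcal E_U)\ge\tfrac14e^{-120r/\eta}.$$

By (2), for any outcome $R$, at most $m^{2\lceil2pb/r\rceil}$ of the events $\mathcal E_U$ occur. Taking expectations gives
$$\#\{U:b(U)\le b\}\le4e^{120r/\eta}\,m^{2\lceil40b/(\eta\lambda)\rceil}.$$
Since $b/\lambda\ge\eta$ and $r\le2\log m$, this is at most $m^{C_1b/\lambda}$ for a constant $C_1$ depending only on $\eta$. ∎

### A.5 Proof of Lemma 7

Take $\beta$ and $\gamma$ from Lemma 11 and put $\rho=\beta\eta\gamma/72$. Choose an integer $D$ with
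$$\beta\eta D/2\ge1+4\log(2/\rho).$$
Take $C\ge C_1/\rho$. Then Lemma 6 shows that at most $e^{\rho b}$ cuts have $b(U)=b$.

Such a cut is crossed by at most $b+3\lambda$ honest workers. The number of sets of at most $3\lambda$ of these workers is at most
$$\rho^{-3\lambda}(1+\rho)^{b+3\lambda}\le(2/\rho)^{3\lambda}e^{\rho b}.$$
So there are at most $(2/\rho)^{3\lambda}e^{2\rho b}$ pairs $(U,S)$ in which $b(U)=b$ and $S$ is a set of at most $3\lambda$ honest workers crossing $U$.

*Part 1.* Removing non-crossing workers from an admissible set keeps it admissible and does not change the sum. So it suffices to consider the pairs above. For admissible $S$ we have $c_{H\setminus S}(U)\ge b$. By independence, Lemma 11(b) and Markov's inequality, a given pair violates part 1 with probability at most
$$\exp(-\beta\gamma b/2-\beta D\lambda).$$

*Part 2.* It suffices to consider the smallest allowed value, $d_*=\max(D,\gamma b/(12\lambda))$. A violation yields a set $S$ of $\lceil\eta\lambda\rceil$ honest workers, all crossing $U$ and all with margin at most $-d_*$. By Lemma 11(b), each worker has such a margin with probability at most $e^{-\beta d_*}$. A given pair thus has probability at most
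$$e^{-\beta\eta\lambda d_*}\le\exp(-\beta\eta\gamma b/24-\beta\eta D\lambda/2).$$

Both bounds are at most $\exp(-3\rho b-\beta\eta D\lambda/2)$. Summing over all pairs, parts 1 and 2 hold except with probability
$$2\,(2/\rho)^{3\lambda}e^{-\beta\eta D\lambda/2}\sum_{b\ge1}e^{-\rho b}\le(2/\rho)^{4\lambda}e^{-\beta\eta D\lambda/2}\le e^{-\lambda}\le m^{-4}.$$

*Part 3.* Put $C_2=12D/\gamma$. By Lemma 6, at most $m^{C_1C_2}$ cuts are concerned. For each of them, the honest vote is a sum of at most $(C_2+3)\lambda$ independent terms in $[-1,1]$, and its mean is at least $\kappa$. By Hoeffding's inequality and $\kappa\ge\varepsilon^2\lambda$, it is at most $(1-\delta)\kappa$ with probability at most
$$\exp\Big(-\frac{\delta^2\varepsilon^2\kappa}{2(C_2+3)}\Big).$$
The constants $C_1$ and $C_2$ do not depend on $C$. So for $C$ large, the union bound over these cuts is at most $m^{-4}$. ∎

### A.6 Proofs of Lemma 8 and Theorem 4

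Consider the duel between $y$ and $z=y^U$, and write $b=b(U)$ and $M_i=M_i(U)$. Since $k\le(1-6\eta)\lambda$ and $\lambda\le\lambda(W)\le\lambda+k$, we have
$$\lambda\le\Lambda\le(1+\eta)\lambda(W)\le2\lambda.$$
We show that, as long as $z$ has not lost,
$$|S_y\cap H|<\eta\lambda\qquad\text{and}\qquad|S_z|\le(1+\eta)\lambda(W\setminus S_z).\tag{5}$$
This holds initially. We first draw two consequences of (5).

*The accused honest workers form an admissible set.* By (5), $|S_z|\le2\lambda$. Deleting one worker lowers connectivity by at most one, so
$$\lambda(H\setminus S_z)\ge\lambda-|S_z|$$
and
$$\lambda(H\setminus S_z)\ge\lambda(W\setminus S_z)-k\ge|S_z|-2\eta\lambda-k.$$
Averaging these bounds gives $\lambda(H\setminus S_z)\ge(\lambda-k-2\eta\lambda)/2\ge2\eta\lambda$. Therefore $S=(S_y\cup S_z)\cap H$ satisfies $\lambda(H\setminus S)\ge\eta\lambda$ and $|S|\le3\lambda$.

*A small lead implies a small trimmed size.* Let $d$ be the maximum of $D$ and all values $-M_i$ of active workers. The active adversaries contribute at least $-d\lambda$ to the lead of $y$. Part 1 of Lemma 7, applied to $S$, gives
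$$\mathrm{lead}(y)\ge\gamma b/2-D\lambda-d\lambda.\tag{6}$$
Since $2D\Lambda\le4d\lambda$, it follows that
$$\mathrm{lead}(y)\le2D\Lambda\quad\Longrightarrow\quad b\le12d\lambda/\gamma.\tag{7}$$

*Objections preserve (5).* If $z$ objects, then either it loses or (5) still holds by (1).

Suppose $y$ objects. Then (7) applies, and the newly accused worker has margin $-d$. She was active at every earlier objection, so all workers previously accused by $y$ have margin at most $-d$. By part 2 of Lemma 7, the enlarged set $S_y$ contains fewer than $\eta\lambda$ honest workers. Thus (5) persists. Moreover,
$$|S_y|\le k+\eta\lambda\le(1-\eta)\lambda\le\lambda(H\setminus S_y)\le\hat\lambda(W\setminus S_y),$$
so $y$ does not lose in step 4.

*The final decision.* Suppose step 4 ends without a winner. If $\mathrm{lead}(y)>2D\Lambda$, then $y$ wins in step 5.

Otherwise, since $y$ cannot object, we have $d=D$. By (6), $\mathrm{lead}(y)\ge-2D\lambda\ge-2D\Lambda$, so $z$ does not win in step 5. By (7), $b\le12D\lambda/\gamma$. Part 3 of Lemma 7 now shows that the honest votes favor $y$ by more than $(1-\delta)\kappa\ge k$. The adversaries cast at most $k$ votes, so $y$ wins. This proves Lemma 8.

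For Theorem 4, amplify the polynomially many connectivity estimates so that they all satisfy (1) except with probability $m^{-4}$. By Lemmas 5, 7 and 8, except with probability $5m^{-4}\le1/m$, the labeling $y$ is recorded and wins all its duels. Every other candidate then loses to $y$, so $y$ is the output. ∎

### A.7 Proof of Theorem 9

In the labeling model, convert each response into comparisons between one of its tasks and each of the others.

A *trial* scans the workers in a uniformly random order and greedily builds a spanning tree from their comparisons. It reads a labeling off the tree and counts the workers that this labeling contradicts. The algorithm runs $\lceil8m^2\log m\rceil$ trials and outputs a labeling with the smallest count.

The truth contradicts at most $k$ workers. Every other labeling contradicts at least $\lambda>k$ honest workers. So it suffices that some trial produces $y$.

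Generate the order from independent uniform times in $[0,1]$, and define $p$ by $1-p=(2m)^{-2/\lambda}$. By Lemma 12, the honest workers with times at most $p$ connect all tasks with probability at least $1/2$. Independently, no adversary has a time at most $p$ with probability at least $(1-p)^k\ge(2m)^{-2}$. When both events occur, the tree uses only honest answers. A trial thus produces $y$ with probability at least $1/(8m^2)$, and all trials fail with probability at most $1/m$. ∎

### A.8 Proof of Theorem 10

We use the standard path encoding of hitting set as a label cut problem (see Zhang et al., 2011), together with the two-formula device of Even et al. (1984).

Suppose such a rule exists, and take two formulas $\varphi_+$ and $\varphi_-$. Apply (F4) to each, obtaining thresholds $j_+$ and $j_-$. Take $j_-$ disjoint copies of the first instance and $j_+$ disjoint copies of the second. This gives instances $I_+$ and $I_-$ on disjoint ground sets, with the common threshold $k=j_+j_-$.

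Create a reference task $s$, a task $t$, and one worker for each ground element. For each sign $\sigma$ and each set of $I_\sigma$, add a path from $s$ to $t$ through new tasks, with one edge for each element of the set. Each edge is answered by the worker of its element, and the answers along the path are chosen to have product $\sigma$.

Let $m_0$ be the number of tasks so far. Add polynomially many *leaf* tasks, so that the total $m$ satisfies $m_0\le\min(m^\nu,m/10)$. Add $Kk+1$ further workers, each of whom reports that every leaf has the same label as $t$.

Suppose $\varphi_{-\sigma}$ is satisfiable and $\varphi_\sigma$ is not. Let $A$ be a hitting set of $I_{-\sigma}$ of size at most $k$. Deleting $A$ breaks every path of sign $-\sigma$. The remaining answers therefore all agree with some labeling $y$ in which $y_s=+1$ and both $t$ and the leaves have label $\sigma$. So the input is a valid instance with truth $y$ and adversaries $A$.

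Since $I_\sigma$ has no hitting set of size $Kk$, deleting any $Kk$ honest workers leaves a path of sign $\sigma$ intact. It also leaves every leaf attached to $t$. Hence $F(Kk)\le m_0\le m^\nu$. With probability at least $2/3$, the rule errs on fewer than $m/3$ tasks, and then most leaves receive the label $\sigma$.

After amplification, we obtain a polynomial-time test that finds the satisfiable formula whenever exactly one of two formulas is satisfiable. Given a satisfiable formula, apply the test to its two restrictions on one variable, keep the indicated restriction, and continue. When both restrictions are satisfiable, either answer is acceptable. With high probability this produces a satisfying assignment, which can be verified. Hence $\mathrm{NP}=\mathrm{RP}$. ∎
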